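\documentclass{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}

\newtheorem{theor}{Theorem}[section]
\newtheorem{lemma}[theor]{Lemma}
\newtheorem{prop}[theor]{Proposition}
\newtheorem{cor}[theor]{Corollary}
\newtheorem{defi}[theor]{Definition}
\newtheorem{assump}[theor]{Assumption}
\newcommand{\step}[1]{\medskip\noindent\underline{#1.}\ }
\newcommand{\rmp}{\mathrm{p}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}

\title{Denoising Distances on Smooth Sub-Riemannian Manifolds\\ at a Dimension-Free Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We estimate the Carnot--Carath\'eodory distances between $n$ points sampled from a compact sub-Riemannian manifold, when each pair is measured with probability $s$ through a link function and subgaussian noise. The geometry and the link are unknown members of a known class that is compact in the smooth topology. The horizontal distribution has constant rank and step at most $\kappa$, and the sampling measure satisfies a polynomial lower mass condition. We give a polynomial-time algorithm that recovers all distances with error $O((\log n/(sn))^{1/(2\kappa)})$, up to a common dilation if the link is unknown. The exponent does not involve the dimension, and abnormal geodesics are allowed. For Gaussian or Bernoulli observations this rate is optimal, including the logarithm, on every such manifold of step exactly $\kappa\ge2$. The lower bound is a worst case over sampling measures and needs a large enough lower mass exponent; in step two the Hausdorff dimension is large enough.
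\end{abstract}

\maketitle

\section{Introduction}

\subsection*{Noisy distances on non-Riemannian spaces}
Let $X_1,\dots,X_n$ be independent samples from a metric probability space $(M,\rd,\mu)$. Each pair is measured with probability $s$. The measurement is subgaussian with mean $\rmp(\rd(X_u,X_v))$, where the link $\rmp$ is non-increasing. We want to estimate all the latent distances. Throughout,
\[
\eps:=\sqrt{\frac{\log n}{sn}} .
\]
This is the accuracy with which an average of the measurements at a vertex can be computed, simultaneously for all vertices.

\step{The general threshold}
Huang, Jiradilok and Mossel \cite{HJM26b} study this problem with a lower mass condition as the only geometric hypothesis. Its polynomial form is
\begin{equation}\label{eq:mass}
\mu(B(x,r))\ge c_0r^q\qquad(x\in M,\ 0<r\le1).
\end{equation}
For geodesic spaces and a known link, their theorem gives error $O(\eps^{2/(q+2)})$. The algorithm averages over clusters found by exhaustive search, and a block model shows that the rate cannot be improved over all spaces. They ask whether high accuracy can be reached efficiently, and they suggest that a statistical-computational gap may appear once one leaves Riemannian geometry. The Heisenberg group is one of their examples.

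\step{Sub-Riemannian manifolds}
On a sub-Riemannian manifold one may move only along a subbundle of the tangent bundle, the horizontal distribution. The Carnot--Carath\'eodory distance is the length of a shortest horizontal curve. The \emph{step} is the least $\kappa$ such that brackets of at most $\kappa$ horizontal vector fields span every tangent space. Step one is the Riemannian case. For $\kappa\ge2$ a displacement $h$ in the hardest direction costs about $h^{1/\kappa}$. The distance can also be singular along abnormal geodesics, and the curvature comparisons used in the Riemannian case are unavailable.

\emph{How accurately can these distances be recovered when neither the positions nor the horizontal distribution are known, and can this be done efficiently?}

\subsection*{Examples}
\step{Contact manifolds}
These have step two. They include the compact quotients of the Heisenberg groups, and the space of positions and headings of a vehicle on a closed surface that can drive and turn but cannot slide sideways.

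\step{Higher step}
Engel structures and structures with a Martinet singularity have step three, and they carry abnormal minimizers. We make no assumption on abnormal curves or on equiregularity, so both are covered.

\subsection*{Results}
The algorithm knows $s$, the constants in \eqref{eq:mass}, a subgaussian bound, and a class $\Theta$ of possible geometries and links. The class may be infinite-dimensional and may contain several manifolds.

\begin{theor}[Informal statement of Theorem \ref{thm:main}]\label{thm:informal}
Let $\Theta$ be a class of compact sub-Riemannian manifolds of constant rank and step at most $\kappa$, with smooth links that have negative derivative near zero. Assume that $\Theta$ is compact in the smooth topology and that $\mu$ satisfies \eqref{eq:mass}. There is a polynomial-time algorithm whose output satisfies, with probability at least $1-n^{-2}$,
\[
\max_{u,v}\big|R^{-1}\widehat d(u,v)-\rd(X_u,X_v)\big|\le C\Big(\frac{\log n}{sn}\Big)^{1/(2\kappa)} .
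\]
Here $R\in[1/C,C]$ is a common dilation, and $R=1$ if the link is known.
\end{theor}

A dilation is unavoidable for an unknown link, since the metric and the link can be rescaled together. The following table compares the rates for $s=1$ and sampling from a smooth volume, with logarithms omitted. Here $Q$ is the Hausdorff dimension.

\begin{center}
\begin{tabular}{@{}lcccc@{}}
\toprule
Structure & $Q$ & Step & \cite{HJM26b}, exhaustive search & Theorem \ref{thm:informal}, polynomial time\\
\midrule
Contact, dimension $3$ & $4$ & $2$ & $n^{-1/6}$ & $n^{-1/4}$\\
Contact, dimension $2j+1$ & $2j+2$ & $2$ & $n^{-1/(2j+4)}$ & $n^{-1/4}$\\
Engel & $7$ & $3$ & $n^{-1/9}$ & $n^{-1/6}$\\
\bottomrule
\end{tabular}
\end{center}

In step two, the loss relative to $\eps$ comes only from close pairs.

\begin{cor}[Step two]\label{cor:two}
In the setting of Theorem \ref{thm:informal}, suppose that the true structure has step two. Let $C'$ denote constants that may also depend on that structure.
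\begin{enumerate}
\item With probability at least $1-n^{-2}$, all pairs satisfy $0\le \rd(X_u,X_v)^2-R^{-2}\widehat d(u,v)^2\le C'\eps$.
\item If $\mu$ also has a bounded density, then with probability $1-o(1)$ the maximal error is at most $C'\eps\,(n^2\log n)^{1/Q}$, where $C'$ depends on the density bound as well.
\end{enumerate}
\end{cor}

For $s=1$ the second bound is $n^{-1/2+2/Q}$ up to logarithms, so its exponent improves as the dimension grows.

\subsection*{Information-theoretic bounds}
The next theorem applies to each manifold separately, and to estimators that know the geometry, the link and the measure.

\begin{theor}[Lower bound]\label{thm:lower}
Fix a compact connected sub-Riemannian manifold of constant rank and step exactly $\kappa\ge2$, and a Lipschitz link $\rmp$. Let a measurement at distance $t$ be $N(\rmp(t),1)$, or Bernoulli with mean $\rmp(t)\in[\frac14,\frac34]$. Suppose that $M$ can be covered by $O(r^{-Q})$ balls of radius $r$ for $r\le1$, and that
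\[
q>Q+2\kappa-2,\qquad\text{or}\qquad \kappa=2\ \text{ and }\ q\ge Q.
\]
Then there are $c_0,c>0$ with the following property. For all large $n$ and all $s\in[\frac{\log n}n,1]$ there is a measure $\mu$ satisfying \eqref{eq:mass} for which every estimator obeys
\[
\mathbb P\Big(\inf_{R>0}\max_{u,v}\big|R^{-1}\widehat d(u,v)-\rd(X_u,X_v)\big|\ge c\,\eps^{1/\kappa}\Big)\ge\frac18 .
\]
\end{theor}

One may always take $Q=\kappa\dim M$, and in step two one may take the Hausdorff dimension. The measure depends on $n$ and $s$ and has atoms. Corollary \ref{cor:two} shows that measures with bounded density can be easier.

When both theorems apply, the minimax rate is $\eps^{1/\kappa}$ and there is no statistical-computational gap. Knowing the geometry in advance would change only the constant.

\subsection*{Related work}
Riemannian manifolds were reconstructed from noisy distances in \cite{FILN19} and from random geometric graphs in \cite{HJM25}. Fefferman, Marty and Ren \cite{FMR25} treat unknown links on geodesic spaces with an additional witness condition. Huang, Jiradilok and Mossel \cite{HJM26a} reach error $(sn)^{-2/(D+5)}$, up to logarithms, on $D$-dimensional Riemannian manifolds. The exponents in all these results deteriorate with the dimension. For $\kappa=1$ our rate is better than that of \cite{HJM26a}, but we need smoothness where they need only bounds on curvature and injectivity radius. We know of no earlier bound for sub-Riemannian manifolds beyond what the general results \cite{FMR25,HJM26b} provide.

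Several ingredients are borrowed. That differences of cluster averages measure Riemannian distances up to constant factors, down to scale about $\eps$, is shown in \cite{HJM25,HJM26a}. Using distance functions as coordinates and reading a metric from the eikonal equation is standard in inverse problems \cite{KKL01}. Our main geometric input is Agrachev's theorem on points of smoothness \cite{Agr09}, which builds on work of Rifford and Tr\'elat \cite{RT05}. The penalization in Lemma \ref{lem:blind} is in the spirit of the latter paper. We also use low-rank matrix estimation \cite{Cha15} and local polynomial regression \cite{Sto82}.

\subsection*{Proof ideas}
We estimate the sub-Riemannian structure itself and then compute distances in the estimate. The curves used in this computation need not pass through sampled points, so the spacing of the sample does not limit the accuracy.

\subsubsection*{Ingredient 1: smooth pairs}
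The distance from any point is smooth on an open dense set, but we do not know where this set lies. We prove that a constant-accuracy picture of the data determines the structure up to a small smooth perturbation. Finitely many reference structures, which we call templates, then tell the algorithm where to look.

\subsubsection*{Ingredient 2: coordinates from clusters}
The average of $\rmp(\rd(x,X_w))$ over a cluster of vertices $w$ is a smooth function of $x$, provided that all the pairs involved are smooth. This needs no regularity of $\mu$. Clusters of constant radius therefore give smooth coordinates in which every vertex is located to within $O(\eps)$.

\subsubsection*{Ingredient 3: the eikonal equation}
We regress the measurements on these coordinates and solve a linear system for the cometric. Nonparametric regression loses a small power of $\eps$. We can afford this because the position errors are centered to first order, so that they enter the regression at order $\eps^2$. The cometric is obtained with error $O(\eps)$. Following a curve in the estimated structure then misplaces its endpoint by $O(\eps)$, which costs $O(\eps^{1/\kappa})$ in distance.

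\subsubsection*{The lower bound}
We hide one vertex at coordinate distance $h\asymp\eps$ from a group of others, in the hardest direction. Its distances to points near abnormal curves may change by much more than $h$. We show that every ball nevertheless contains a point whose distance changes by at most a multiple of $h$, with a factor polynomial in the inverse radius. The measure is placed on such points.

\subsection*{Open questions}
\begin{enumerate}
\item For equiregular structures of step at least three, does the lower bound hold when $q$ is the Hausdorff dimension?
\item What is the rate when the horizontal distribution has only a few derivatives?
\item Is the second bound in Corollary \ref{cor:two} sharp, up to logarithms, for $s=1$ and $Q>8$?
\end{enumerate}

\section{Graph model and standing assumptions}

\begin{defi}[Sub-Riemannian structure]
Let $M\subset\R^N$ be a compact connected smooth submanifold without boundary, of dimension $D\ge1$. A \emph{cometric of rank $k$} is a smooth field $A(x)$ of positive semidefinite $N\times N$ matrices of rank $k$ with range in $T_xM$. We regard $A(x)$ as a quadratic form on covectors. The columns of $\Sigma=A^{1/2}$ are smooth vector fields. The cometric has \emph{step at most $\kappa$} if these fields and their brackets of length at most $\kappa$ span every tangent space.

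A control $a\in L^2([0,1],\R^N)$ drives the curve $\dot\gamma=\Sigma(\gamma)a$. The distance $\rd_A(x,y)$ is the least norm of a control that drives $x$ to $y$.
\end{defi}

Every compact connected sub-Riemannian manifold of constant rank has this form, and $\rd_A$ is a geodesic metric \cite{ABB20}. Diffeomorphisms push cometrics forward and preserve the corresponding distances. The distance of $R^{-2}A$ is $R\,\rd_A$. We write $|x-y|$ for the Euclidean distance, and $B(x,r)$ always denotes an open $\rd_A$-ball.

\begin{assump}[Model class]\label{as:class}
A \emph{model} is a triple $\theta=(M,A,\rmp)$. Here $A$ has step at most $\kappa$, and $\rmp:[0,\infty)\to\R$ is smooth and non-increasing with $\rmp'\le-\ell<0$ on $[0,r_\rmp]$. The constants $\kappa,\ell,r_\rmp$ are common to all models. The class $\Theta$ is a finite union of families of models. Within a family $M$ and the rank are fixed, and the set of pairs $(A,\rmp)$ is compact for uniform convergence of all derivatives on compact sets.
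\end{assump}

For example, one may bound each derivative of $A$ and $\rmp$, and bound from below the nonzero eigenvalues of $A$ and the largest $D\times D$ minor of the brackets at each point. The \emph{kernel} of a model is
\[
F(x,y):=\rmp(\rd_A(x,y)).
\]

\begin{assump}[Observations]\label{as:obs}
The true model lies in $\Theta$. The points $X_v$, $v\in V=[n]$, are i.i.d.\ from a measure satisfying \eqref{eq:mass} with $q\ge1$. For each unordered pair we observe $Z_{uv}=B_{uv}\widetilde Z_{uv}$. Given the points, all the variables $B_{uv}$ and $\widetilde Z_{uv}$ are independent, $B_{uv}$ is Bernoulli$(s)$, and $\widetilde Z_{uv}-F(X_u,X_v)$ is centered and $K$-subgaussian.
\end{assump}

Constants $c,C$, including those in $O(\cdot)$, depend only on $\Theta,c_0,q,K$. We fix $L$ bounding $|\rmp|$, $|\rmp'|$ and $|\rmp''|$ on $[0,\max\{r_\rmp,\operatorname{diam}M\}]$ throughout $\Theta$.

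Running time counts arithmetic operations, eigenvalue computations, and evaluations of finitely many fixed functions attached to $\Theta$, such as charts and cutoffs. These functions come from a compactness argument. The degree of the polynomial depends on $\Theta$.

\step{Facts from sub-Riemannian geometry}
The \emph{exponential map} $\exp_x$ sends $\eta\in T_x^*M$ to the time-one position of the Hamiltonian flow of $\frac12A(\eta,\eta)$. A pair of distinct points $(x,z)$ is \emph{smooth} if exactly one minimizing curve joins them, and this curve is $t\mapsto\exp_x(t\eta)$ for a regular point $\eta$ of $\exp_x$. We use the following known facts.
\begin{enumerate}
\item[(G1)] We have $c|x-y|\le\rd_A(x,y)\le C|x-y|^{1/\kappa}$, uniformly on compact families. If the step is exactly $\kappa$, there is a point $x$ such that for every small $h$ some $x'$ satisfies $|x-x'|\le h$ and $\rd_A(x,x')\ge ch^{1/\kappa}$. These follow from the ball-box theorem \cite{NSW85}; see \cite{BBP13} for the dependence of the constants.
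\item[(G2)] For every $x$, the points $z$ such that $(x,z)$ is smooth form an open dense set \cite{Agr09}, \cite[Chapter 11]{ABB20}.
\item[(G3)] In step two, $\rd_A^2$ is Lipschitz on $M\times M$ for the Euclidean distance \cite{AL09}, and balls of radius $r\le1$ have volume comparable to $r^{2D-k}$ \cite{NSW85}.
\end{enumerate}
Apply one bounded control from two starting points, or in two structures of the same family. By Gronwall's inequality, the endpoints differ by at most a constant times the change in the starting point and in $\Sigma$. Together with (G1), this shows that $\rd_A$ and $F$ depend continuously on the model in the uniform norm.

\section{Basic events and concentration}

If $\eps$ exceeds a fixed constant, the main theorem holds with $\widehat d=0$. We therefore assume that $\eps$ is small. Since $\eps\ge n^{-1/2}$, this makes $n$ large. \emph{With high probability} means with probability at least $1-n^{-b}$, where $b$ is any fixed number and the constants may depend on $b$. We use only polynomially many such events.

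Split $V$ into five blocks $V_1,\dots,V_5$ of nearly equal size.

\begin{lemma}[Occupancy]\label{lem:occ}
With high probability, for every $r\in[\eps^{1/(2q)},1]$, every ball $B(x,r)$ contains at least $cr^qn$ latent points from each block.
\end{lemma}

\begin{proof}
It suffices to consider dyadic $r$. By \eqref{eq:mass}, a maximal $r/4$-separated set has at most $Cr^{-q}$ points. The ball of radius $r/4$ around each of them contains on average at least $cr^qn\ge cn^{3/4}$ points of a block. Apply Chernoff's inequality and a union bound. Every ball of radius $r$ contains one of these balls.
\end{proof}

From now on we condition on latent points for which this event holds. By (G1), it gives the same kind of bound for Euclidean balls. Put
\[
Y_{uv}:=Z_{uv}/s,\qquad W_{uv}:=Y_{uv}-F(X_u,X_v).
\]

\begin{lemma}[Concentration]\label{lem:conc}
Fix coefficients $|b_e|\le1$ indexed by unordered pairs. Each of the following holds with high probability.
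\begin{enumerate}
\item If at most $n$ coefficients are nonzero, then $|\sum_eb_eW_e|\le C\eps n$.
\item In general, $|\sum_eb_eW_e|\le C\eps^2n^2$.
\item The $V_1\times V_2$ submatrix of $W$ has operator norm at most $C\eps n$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $j\ge2$ we have $\mathbb E|W_e|^j\le2^js^{1-j}\mathbb E|\widetilde Z_e|^j\le\frac{j!}2(C/s)^{j-1}$. Bernstein's inequality bounds a sum with $n'$ terms by $C(\sqrt{n'\log n/s}+\log n/s)$. Take $n'=n$ and $n'=n^2$, and use $n^{-1/2}\le\eps\le1$. For the last claim, apply the matrix Bernstein inequality \cite[Theorem 6.2]{Tro12} to the symmetric dilation, with variance parameter $Cn/s$ and scale $C/s$. It gives the same bound as the case $n'=n$.
\end{proof}

\section{Smooth pairs and templates}\label{sec:templates}

\begin{lemma}[Stability of smooth pairs]\label{lem:smooth}
The smooth pairs of $A$ form an open set, on which $\rd_A$ is smooth. If $(x,z)$ is smooth and $\eta(x,z)$ is the initial covector of the minimizer, then $z\mapsto\eta(x,z)$ is a local diffeomorphism and
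\begin{equation}\label{eq:eikonal}
\partial_x\rd_A=-\eta/\rd_A,\qquad A(\eta,\eta)=\rd_A^2,\qquad A(\partial_xF,\partial_xF)=\rmp'(\rd_A)^2 .
\end{equation}
Suppose that $A_j\to A$ within a family of $\Theta$, and let $\Omega$ be a compact set of smooth pairs of $A$. For large $j$ all pairs in $\Omega$ are smooth for $A_j$, and $\rd_{A_j}\to\rd_A$ on $\Omega$ with all derivatives.
\end{lemma}

\begin{proof}
This is the usual argument for a fixed structure \cite[Chapter 11]{ABB20}, with $A$ as a parameter. Let $(x,z)$ be smooth for $A$, with minimizing control $a$. Let $E$ be the map sending a control to the endpoint of the curve it drives from $x$. Since $\exp_x$ factors through $E$, the differential $DE(a)$ is onto.

Let $(x_j,z_j)\to(x,z)$. Take any minimizing control $a_j$ from $x_j$ to $z_j$ for $A_j$, and let $E_j$ be the corresponding endpoint map. Then $\|a_j\|\to\|a\|$. Every weak limit of $a_j$ drives $x$ to $z$ and has norm at most $\|a\|$, so it equals $a$. Hence $a_j\to a$ in norm and $DE_j(a_j)\to DE(a)$.

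For large $j$ the differential $DE_j(a_j)$ is therefore onto. The Lagrange multiplier rule gives a unique covector $\zeta_j$ at $z_j$ with $\zeta_j\circ DE_j(a_j)=\langle a_j,\cdot\rangle$, and $\zeta_j$ converges to the multiplier of $a$. The minimizer is the projection of the Hamiltonian trajectory ending at $\zeta_j$. Its initial covector thus tends to $\eta(x,z)$.

The sequences were arbitrary. So for pairs near $(x,z)$ and large $j$, the initial covector of every minimizer is given by the local inverse of the exponential map. By the implicit function theorem, this inverse is smooth in the endpoints and converges with all derivatives. The first identity in \eqref{eq:eikonal} is the first variation formula, the second is conservation of the Hamiltonian, and the third follows from them. The constant sequence $A_j=A$ gives the claims about $A$, and a finite cover gives the claim about $\Omega$.
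\end{proof}

Let $(x,z)$ be smooth. As $z'$ ranges over the points near $z$ with $\rd_A(x,z')=\rd_A(x,z)$, the covector $\eta(x,z')$ fills a relatively open part of a level set of $A(x)$. Its positive multiples fill an open set, on which no nonzero quadratic form vanishes identically. Hence
\begin{equation}\label{eq:span}
\text{the tensors }\ \eta(x,z')\otimes\eta(x,z')\ \text{ span }\ \mathrm{Sym}^2T_x^*M .
\end{equation}
In particular, the covectors $\eta(x,z')$ span $T_x^*M$.

A \emph{correspondence} between two sets is a relation that projects onto both. For models with kernels $F$ and $F_0$, the \emph{distortion} of a correspondence $\cR\subset M\times M_0$ is
\[
\sup\big\{|F(x,x')-F_0(y,y')|:\ (x,y),(x',y')\in\cR\big\}.
\]
Let $\operatorname{dis}(\theta,\theta_0)$ be the infimum of the distortions. Fix $m:=\lceil4q+4\rceil$.

\begin{lemma}[Rigidity]\label{lem:rigid}
Let $\theta_0=(M_0,A_0,\rmp_0)\in\Theta$, let $\Omega$ be a compact set of its smooth pairs, and let $\tau>0$. There is $\rho_0>0$ with the following property. Suppose that $\theta\in\Theta$ and that $\cR\subset M\times M_0$ has distortion at most $\rho_0$. Then there is a diffeomorphism $\iota:M\to M_0$ such that:
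\begin{enumerate}
\item $\iota$ and $\iota^{-1}$ have $C^2$ norm at most $1/\rho_0$;
\item $|\iota(x)-y|\le\tau$ for all $(x,y)\in\cR$;
\item when $M$ is identified with $M_0$ by $\iota$, all pairs in $\Omega$ are smooth for $A$, and $\|F-F_0\|_{C^{m+1}(\Omega)}\le\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that there are counterexamples $(\theta_j,\cR_j)$ with $\rho_0=1/j$. Passing to a subsequence, we may assume that $\theta_j$ converges within one family to $\theta_*=(M_*,A_*,\rmp_*)$. We may also assume that the closures of $\cR_j$ converge in Hausdorff distance. The limit is a closed correspondence between $\theta_*$ and $\theta_0$ with distortion zero. Thus $\rmp_*(0)=\rmp_0(0)$. Each kernel takes this value only on the diagonal, so the limit is the graph of a homeomorphism $\iota$.

\step{The limit is a dilation}
For nearby points, $\rd_{A_0}(\iota x,\iota x')=g(\rd_{A_*}(x,x'))$ with $g=\rmp_0^{-1}\circ\rmp_*$. We have $g(t)=\lambda t+o(t)$ for some $\lambda>0$. So $\iota$ multiplies the length of every curve by $\lambda$. Both metrics are geodesic, so it multiplies all distances by $\lambda$.

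\step{The limit is smooth}
Fix $x$. By (G2), there is a nonempty open set of points $z$ for which both $(x,z)$ and $(\iota x,\iota z)$ are smooth. By \eqref{eq:span}, we can choose points $z_i$ in this set such that the functions $\rd_{A_0}(\cdot,\iota z_i)$ are coordinates near $\iota x$. Their compositions with $\iota$ are the smooth functions $\lambda\rd_{A_*}(\cdot,z_i)$. Hence $\iota$ is smooth near $x$. By symmetry it is a diffeomorphism. Comparing \eqref{eq:eikonal} for the two structures and using \eqref{eq:span} gives $\iota_*A_*=\lambda^2A_0$.

Thus $\iota$ matches the smooth pairs of the two structures, as well as their kernels. Hausdorff convergence and Lemma \ref{lem:smooth} show that this fixed $\iota$ has all three properties for large $j$. This is a contradiction.
\end{proof}

The second step follows Palais's use of distance coordinates \cite{Pal57}. For equiregular structures, smoothness of isometries was proved by Capogna and Le Donne \cite{CL16}.

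\step{Local data of a template}
Fix $\theta_0\in\Theta$, write $D=\dim M_0$, and put $J=D(D+1)/2$. For $p\in M_0$, use (G2) to choose a smooth pair $(p,z)$ whose level $y_*:=F_0(p,z)$ exceeds $\rmp_0(0)-\ell r_\rmp/4$. By \eqref{eq:span}, there are points $z_1,\dots,z_J$ near $z$, at the same level, such that the tensor squares of the covectors $\partial_xF_0(p,z_j)$ form a basis. We number them so that the first $D$ covectors are independent.

By \eqref{eq:eikonal}, $\partial_zF_0(p,z_j)\ne0$. Choose short closed arcs $\sigma_j$ through $z_j$ that are transverse to the level set, and then a small open neighborhood $U$ of $p$. We can arrange the following.
\begin{enumerate}
\item[(T1)] Each of $\overline U$ and $\sigma_j$ lies in a chart, and all pairs in $\overline U\times\sigma_j$ are smooth.
\item[(T2)] The map $\Phi^0=(F_0(\cdot,z_i))_{i\le D}$ is a diffeomorphism from a neighborhood of $\overline U$ onto an open subset of $\R^D$.
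\item[(T3)] For $x\in\overline U$, the function $F_0(x,\cdot)-y_*$ has strictly opposite signs at the two ends of $\sigma_j$.
\item[(T4)] For $x\in\overline U$ and any $z_j'\in\sigma_j$, the tensor squares of the covectors $\partial_xF_0(x,z_j')$ form a basis.
\end{enumerate}
Cover $M_0$ by finitely many such sets $U_\alpha$, $\alpha=1,2,\dots$. Denote their data by $y_\alpha$, $z_{\alpha j}$, $\sigma_{\alpha j}$ and $\Phi^0_\alpha$. Fix a smooth partition of unity $\chi_\alpha$ with compact supports $K_\alpha\subset U_\alpha$. Let $\Omega$ be a compact set of smooth pairs whose interior contains every $\overline{U_\alpha}\times\sigma_{\alpha j}$.

\step{Choice of the templates}
Let $\tau=\tau(\theta_0)>0$ be small enough for Proposition \ref{prop:pos} below. The requirements there involve only the data just chosen and $m$. Let $\rho_0=\rho_0(\theta_0)\le\ell r_\rmp/4$ be given by Lemma \ref{lem:rigid}. The sets
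\[
\{\theta:\operatorname{dis}(\theta,\theta_0)<\rho_0(\theta_0)/4\},\qquad\theta_0\in\Theta,
\]
are open and cover $\Theta$. Fix a finite subcover, and call its centers the \emph{templates}. Finally, fix $0<\rho\le\min\{1,r_\rmp\}$ such that $9L\rho\le\rho_0(\theta_0)/4$ for every template.

\section{Coarse positions}

Write $V'=V_3\cup V_4\cup V_5$. The first lemma plays the role of cluster extraction in \cite{HJM26b}, at the constant scale $\rho$. We use a spectral method so that the running time is polynomial for all $s$.

\begin{lemma}[Proximity relation]\label{lem:prox}
There is a constant $\rho'>0$ with the following property. From the edges that meet $V_1\cup V_2$, one can compute in polynomial time a reflexive symmetric relation $\sim$ on $V'$ such that, with high probability,
\[
\rd(X_u,X_v)\le\rho'\ \Longrightarrow\ u\sim v\ \Longrightarrow\ \rd(X_u,X_v)<\rho .
\]
\end{lemma}

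\begin{proof}
Give $\R^{V_2}$ the inner product that averages over coordinates, and put $f_x=(F(x,X_w))_{w\in V_2}$. Then $\|f_x-f_y\|\le L\rd(x,y)$. If $\rd(x,y)\ge\rho$ and $X_w\in B(x,\rho/4)$, then $F(x,X_w)-F(y,X_w)\ge\ell\rho/2$. By occupancy there is a constant $\Delta>0$ such that
\[
\rd(x,y)\ge\rho\ \Longrightarrow\ \|f_x-f_y\|\ge\Delta .
\]

\step{A list of candidate rows}
Restrict $Y$, $W$ and $P:=Y-W$ to $V_1\times V_2$. For $t>0$, moving each $X_u$, $u\in V_1$, to a $t$-net gives a matrix $P_t$ of rank at most $k_t:=\lceil Ct^{-q}\rceil$ with $\|P-P_t\|_F\le Ltn$. Let $\widehat P$ be a best approximation of $Y$ of rank at most $k_t$. Expanding $\|Y-\widehat P\|_F^2\le\|Y-P_t\|_F^2$ gives
\[
\|\widehat P-P_t\|_F\le2\|P-P_t\|_F+2\sqrt{2k_t}\,\|W\|_{\rm op}.
\]
Hence $\|\widehat P-P\|_F\le C(t+\sqrt{k_t}\,\eps)n$. This remains true after clipping the entries of $\widehat P$ to $[-L,L]$.

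For a constant $t'$, each ball $B(x,t')$ contains at least $ct'^qn$ points of $V_1$. Therefore some row of $\widehat P$ is within
\[
Lt'+Ct'^{-q/2}(t+\sqrt{k_t}\,\eps)
\]
of $f_x$. Choose $t'$, then $t$, and then take $\eps$ small, so that this is at most $\Delta/20$.

\step{Selection with fresh edges}
For $u\in V'$, let $\widehat f_u$ minimize $\|f\|^2-2\langle(Y_{uw})_{w\in V_2},f\rangle$ over the rows $f$ of $\widehat P$. These rows are independent of the edges at $u$. By Lemma \ref{lem:conc}(1),
\[
\|\widehat f_u-f_{X_u}\|^2\le(\Delta/20)^2+C\eps\le(\Delta/10)^2 .
\]
Declare $u\sim v$ when $\|\widehat f_u-\widehat f_v\|\le\Delta/2$, and take $\rho'=\Delta/(4L)$.
\end{proof}

Choose a maximal set $S\subset V'$ of pairwise unrelated vertices. Its latent points are $\rho'$-separated, so $|S|\le C$. By maximality and occupancy, they form a $2\rho$-net of $M$.

For $u\in S$, the cluster $C_u=\{w\in V_3:w\sim u\}$ has at least $cn$ elements. For $u,v\in S$, let $\widetilde F(u,v)$ be the average of $Y_{ww'}$ over $w\in C_u$ and $w'\in C_v$ with $w\ne w'$. By Lemma \ref{lem:conc}(2), with high probability
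\[
|\widetilde F(u,v)-F(X_u,X_v)|\le3L\rho\qquad(u,v\in S).
\]

For each template, fix a finite $\rho$-net $\cN_0$ of $(M_0,\rd_{A_0})$. We \emph{accept} the template if some correspondence $\cR_0\subset S\times\cN_0$ has distortion at most $\rho_0/2$ with respect to $\widetilde F$ and $F_0$. This search has constant size. For an accepted template and $u\in V'$, choose $v\in S$ with $v\sim u$, and choose $\widetilde x_u$ with $(v,\widetilde x_u)\in\cR_0$.

\begin{prop}[Coarse positions]\label{prop:coarse}
With high probability, every template with $\operatorname{dis}(\theta,\theta_0)<\rho_0/4$ is accepted. For every accepted template, $|\rmp(0)-\rmp_0(0)|\le\rho_0$, and there is a diffeomorphism $\iota$ with properties (1) and (3) of Lemma \ref{lem:rigid} such that
\[
|\widetilde x_u-\iota(X_u)|\le\tau\qquad(u\in V').
\]
The construction uses only the edges that meet $V_1\cup V_2$ or lie inside $V_3$.
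\end{prop}

\begin{proof}
Relate $x\in M$ to $v\in S$ when $\rd(x,X_v)\le2\rho$. Relate $y\in M_0$ to $y'\in\cN_0$ when $\rd_{A_0}(y,y')\le\rho$. Composition with these relations turns a correspondence in $M\times M_0$ into one in $S\times\cN_0$, and conversely. In either direction the distortion grows by at most $4L\rho+2L\rho+3L\rho\le\rho_0/4$.

The first direction proves acceptance. The second turns an accepted $\cR_0$ into a correspondence $\cR\subset M\times M_0$ of distortion at most $\rho_0$ that contains every $(X_u,\widetilde x_u)$. Apply Lemma \ref{lem:rigid} to $\cR$. The bound on $\rmp(0)$ is the distortion bound on the diagonal.
\end{proof}

\section{Smooth coordinates and the cometric}

Fix an accepted template. Condition on the edges used so far, and identify $M$ with $M_0$ by $\iota$. The edges between $V_3$ and $V_4\cup V_5$, and those between $V_4$ and $V_5$, are still unused.

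\subsection{Positions}

\begin{prop}[Positions]\label{prop:pos}
If $\tau(\theta_0)$ is small enough, there is a diffeomorphism $\psi$ of $M_0$, determined by the variables on which we have conditioned, with the following properties.
\begin{enumerate}
\item The maps $\psi$ and $\psi^{-1}$ have bounded $C^{m+1}$ norms.
\item After the model is pushed forward by $\psi$, its kernel $F$ is bounded in $C^m$ on a fixed neighborhood of each $\overline{U_\alpha}\times\sigma_{\alpha j}$. All pairs there are smooth, and $F$ satisfies (T3) and (T4) with uniform constants.
\item One can compute points $\widehat x_u\in M_0$, $u\in V_4\cup V_5$, such that with high probability
\begin{equation}\label{eq:expansion}
\widehat x_u=\psi(X_u)+\xi_u+O(\eps^2),\qquad|\xi_u|\le C\eps .
\end{equation}
Here $\xi_u=\sum_{w\in V_3}b_{uw}W_{uw}$, and the vectors $b_{uw}=O(1/n)$ are determined by the variables on which we have conditioned.
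\end{enumerate}
\end{prop}

\begin{proof}
\step{Local coordinates}
For $i\le D$ define
\[
T_{\alpha i}:=\{w\in V_3:|\widetilde x_w-z_{\alpha i}|\le2\tau\},\qquad
\Phi_{\alpha i}(x):=\frac1{|T_{\alpha i}|}\sum_{w\in T_{\alpha i}}F(x,X_w).
\]
The cluster $T_{\alpha i}$ contains every vertex of $V_3$ within Euclidean distance $\tau$ of $z_{\alpha i}$, so it has at least $cn$ elements. All its points lie within $3\tau$ of $z_{\alpha i}$. By Lemma \ref{lem:rigid}(3), the map $\Phi_\alpha=(\Phi_{\alpha i})_{i\le D}$ is within $O(\tau)$ of $\Phi^0_\alpha$ in $C^{m+1}(\overline{U_\alpha})$. The constant here depends only on the local data of the template.

\step{Gluing}
Define a smooth compactly supported map $G_\alpha:\R^D\to\R^N$ by
\[
G_\alpha(\Phi^0_\alpha(x))=\chi_\alpha(x)\,x\qquad(x\in U_\alpha),
\]
and by zero elsewhere. Write $K_\alpha^t$ for the open Euclidean $t$-neighborhood of $K_\alpha$ in $M_0$. Fix $t$ with $K_\alpha^{4t}\subset U_\alpha$ for all $\alpha$. For small $\tau\le t$, injectivity of $\Phi^0_\alpha$ shows that $G_\alpha\circ\Phi_\alpha$ vanishes on $U_\alpha\setminus K_\alpha^t$. Extend it by zero to $M_0$. Let $\Pi$ be the nearest-point projection onto $M_0$, and put
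\[
\psi:=\Pi\Big(\sum_\alpha G_\alpha\circ\Phi_\alpha\Big).
\]
With $\Phi^0_\alpha$ in place of $\Phi_\alpha$, this formula gives the identity. Hence $\psi$ tends to the identity in $C^{m+1}$ as $\tau\to0$, and it is a diffeomorphism for small $\tau$. The pushed-forward kernel tends to $F_0$ in $C^m$ on compact subsets of the interior of $\Omega$. Conditions (T3) and (T4) are open conditions on compact sets. This proves (1) and (2).

\step{Estimation}
For $u\in V_4\cup V_5$, let $\widehat\Phi_{\alpha i}(u)$ be the average of $Y_{uw}$ over $w\in T_{\alpha i}$. Put
\[
\widehat x_u:=\Pi\Big(\sum_{\alpha:\ \widetilde x_u\in K_\alpha^{2t}}G_\alpha(\widehat\Phi_\alpha(u))\Big).
\]
If the index $\alpha$ is omitted, then $X_u\notin K_\alpha^t$, and the corresponding term of $\psi(X_u)$ is zero. If it is included, then $X_u\in U_\alpha$, and $\widehat\Phi_{\alpha i}(u)-\Phi_{\alpha i}(X_u)$ is the average of $W_{uw}$ over $T_{\alpha i}$. These averages are $O(\eps)$ by Lemma \ref{lem:conc}(1). A first-order Taylor expansion in them gives \eqref{eq:expansion}.
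\end{proof}

From now on we identify $M$ with $M_0$ by $\psi\circ\iota$. We write $x_u$ for the resulting latent positions, and we keep the letters $A$ and $F$ for the transported cometric and kernel. The identification and its inverse have bounded $C^2$ norms. So $A$ is uniformly Lipschitz, its nonzero eigenvalues lie in $[c,C]$, and the occupancy bounds persist.

\subsection{Regression with noisy positions}

\begin{lemma}[The kernel and its gradient]\label{lem:reg}
For each fixed $(x,z)\in\overline{U_\alpha}\times\sigma_{\alpha j}$, one can estimate $F(x,z)$ and $\partial_xF(x,z)$ in polynomial time, with error $O(\eps)$ with high probability.
\end{lemma}

\begin{proof}
Put $h=\eps^{1/(2q+3)}$, and translate the fixed chart so that $x$ is its origin. Let $\mathbf m(y)$ be the vector of monomials in $y/h$ of degree less than $m$. Let $\mathbf b(y)=\chi(y/h)\mathbf m(y)$, where $\chi\ge0$ is smooth, equals one on the unit ball, and vanishes outside the ball of radius two. Define $\mathbf m'$ and $\mathbf b'$ in the same way around $z$. Set
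\[
G=\frac1{|V_4|}\sum_{u\in V_4}\mathbf b(x_u)\mathbf m(x_u)^{\top},\qquad
H=\frac1{|V_4||V_5|}\sum_{u\in V_4,\,w\in V_5}F(x_u,x_w)\,\mathbf b(x_u)\mathbf b'(x_w)^{\top}.
\]
Define $G'$ like $G$, using $V_5$, $\mathbf b'$ and $\mathbf m'$.

\step{Exact positions}
On the support of the cutoffs, Taylor's theorem gives $F(y,y')=\mathbf m(y)^\top T\,\mathbf m'(y')+O(h^m)$ for a bounded matrix $T$. The entries of $T$ include $F(x,z)$ and the components of $h\,\partial_xF(x,z)$. Thus
\begin{equation}\label{eq:taylor}
H=GTG'+O(h^m).
\end{equation}
By compactness, a polynomial of degree less than $m$ with unit coefficient vector has absolute value at least $c$ on some ball of radius $c$ inside the unit ball. Occupancy applies at scale $ch\ge\eps^{1/(2q)}$. It shows that the symmetric matrices $G$ and $G'$ have least eigenvalue at least $ch^q$.

\step{Estimated positions}
Define $\widehat G,\widehat G',\widehat H$ by replacing $x_u$ with $\widehat x_u$ and $F(x_u,x_w)$ with $Y_{uw}$. We claim that with high probability
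\begin{equation}\label{eq:moments}
\|\widehat G-G\|+\|\widehat G'-G'\|+\|\widehat H-H\|\le C\eps^2h^{-2}.
\end{equation}
The estimated positions do not use the edges between $V_4$ and $V_5$. By Lemma \ref{lem:conc}(2), replacing $Y_{uw}$ with $F(x_u,x_w)$ in $\widehat H$ therefore costs $O(\eps^2)$.

What remains is to compare averages of functions of the positions whose first and second derivatives are $O(h^{-1})$ and $O(h^{-2})$. The factors $F(x_u,x_w)$ are treated as fixed bounded weights. Expand these functions around the true positions using \eqref{eq:expansion}. The remainders total $O(\eps^2h^{-2})$. The terms linear in the $\xi_u$ form a linear combination of the variables $W_{uw}$, $w\in V_3$, with fixed coefficients of size $O(h^{-1}n^{-2})$. By Lemma \ref{lem:conc}(2), they total $O(\eps^2h^{-1})$. This proves \eqref{eq:moments}.

\step{Solving}
Since $\eps^2h^{-2}=h^{4q+4}$, the matrices $\widehat G$ and $\widehat G'$ also have least eigenvalue at least $ch^q$. Put $\widehat T=\widehat G^{-1}\widehat H(\widehat G')^{-1}$. By \eqref{eq:taylor}, \eqref{eq:moments} and $m\ge4q+4$,
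\[
\|\widehat T-T\|\le Ch^{-2q}\,\|\widehat H-\widehat GT\widehat G'\|\le Ch^{2q+4}=Ch\eps .
\]
Reading off the constant and linear coefficients proves the lemma.
\end{proof}

\subsection{The cometric}
Let $\cN$ be a Euclidean $\eps^2$-net of $M_0$ with $O(\eps^{-2D})=O(n^D)$ points. We include in it a fixed point of each nonempty intersection $U_\alpha\cap U_\beta$.

For $y\in[\rmp(r_\rmp),\rmp(0)]$, let $\Gamma(y)=\rmp'(\rmp^{-1}(y))^2$. This function is uniformly Lipschitz and takes values in $[\ell^2,L^2]$. By (T3), each level $y_\alpha$ is a value of $F$. Since $y_\alpha>\rmp_0(0)-\ell r_\rmp/4$ and $\rho_0\le\ell r_\rmp/4$, we also have $y_\alpha\ge\rmp(r_\rmp)+\ell r_\rmp/2$. Define
\begin{equation}\label{eq:R}
R:=\sqrt{\Gamma(y_1)}\in[\ell,L].
\end{equation}
This number depends only on the true link and the template.

\begin{prop}[Cometric]\label{prop:cometric}
One can compute symmetric matrices $\widehat A(x)$, $x\in\cN$, in polynomial time, such that with high probability
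\[
\|\widehat A(x)-R^{-2}A(x)\|\le C\eps\qquad(x\in\cN).
\]
\end{prop}

\begin{proof}
Apply Lemma \ref{lem:reg} to all $x\in\cN\cap U_\alpha$ and all $z$ in a grid of mesh $\eps$ on each arc $\sigma_{\alpha j}$. Fix $x$ and $\alpha$. For each $j$, let $z_j'$ be the grid point at which the estimate of $F(x,\cdot)$ is closest to $y_\alpha$. By (T3), $F(x,z_j')=y_\alpha+O(\eps)$.

Put $\lambda_j=\partial_xF(x,z_j')$, and let $\widehat\lambda_j=\lambda_j+O(\eps)$ be its estimate. By \eqref{eq:eikonal},
\[
A(x)(\lambda_j,\lambda_j)=\Gamma(y_\alpha)+O(\eps)\qquad(j\le J).
\]
By (T4), the linear system $\widehat A_\alpha(x)(\widehat\lambda_j,\widehat\lambda_j)=1$, $j\le J$, for an unknown quadratic form on $T_x^*M_0$ is uniformly well conditioned. Its solution satisfies
\[
\widehat A_\alpha(x)=A(x)/\Gamma(y_\alpha)+O(\eps).
\]
At the chosen point of $U_\alpha\cap U_\beta$, the ratio of the traces of $\widehat A_\alpha$ and $\widehat A_\beta$ equals $\Gamma(y_\beta)/\Gamma(y_\alpha)+O(\eps)$. The intersection graph of the cover is connected. Multiplying ratios along paths in this fixed graph estimates every $\Gamma(y_\alpha)/\Gamma(y_1)$ within $O(\eps)$. Multiply $\widehat A_\alpha(x)$ by this estimate, for any $\alpha$ with $x\in U_\alpha$.
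\end{proof}

\section{From the cometric to distances}

\begin{theor}\label{thm:main}
Under Assumptions \ref{as:class} and \ref{as:obs}, there is a polynomial-time algorithm with the following guarantee. With probability at least $1-n^{-2}$, there is $R\in[1/C,C]$ such that for all $u,v\in V$,
\begin{equation}\label{eq:sandwich}
\min_{y\in M:\ |y-X_v|\le C\eps}\rd(X_u,y)\ \le\ R^{-1}\widehat d(u,v)\ \le\ \rd(X_u,X_v).
\end{equation}
In particular,
\[
\max_{u,v}\big|R^{-1}\widehat d(u,v)-\rd(X_u,X_v)\big|\le C\eps^{1/\kappa}.
\]
If the link is known, one may take $R=1$.
\end{theor}

\begin{proof}
First fix an accepted template and consider $u,v\in V_4\cup V_5$. Let $R$ be as in \eqref{eq:R}, and put $\Sigma=(R^{-2}A)^{1/2}$.

\step{Horizontal directions}
Choose a Lipschitz function $g$ with $g(0)=0$ that equals the square root on the known interval containing the nonzero eigenvalues of $R^{-2}A$. Applied to symmetric matrices, $g$ is Lipschitz for the Frobenius norm. Since $\Sigma=g(R^{-2}A)$, the field $\Sigma$ is uniformly Lipschitz, and $\widehat\Sigma:=g(\widehat A)$ satisfies $\|\widehat\Sigma-\Sigma\|\le C\eps$ on $\cN$.

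\step{A shortest-path problem}
Fix an $\eps$-net of the unit ball of $\R^N$, contained in that ball, and a large constant $C_1$. For $p,p'\in\cN$, draw an arc from $p$ to $p'$ if some $a$ in this net satisfies
\[
|p'-p-\eps\widehat\Sigma(p)a|\le C_1\eps^2 .
\]
Let $j$ be the least number of arcs in a path that starts within $C_1\eps$ of $\widehat x_u$ and ends within $C_1\eps$ of $\widehat x_v$. Put $\widehat d(u,v)=j\eps$. This is computed in polynomial time.

\step{Upper bound}
Let $\gamma$ be a unit-speed minimizer from $x_u$ to $x_v$ for $R^{-2}A$. It has length $t_*=R\,\rd(X_u,X_v)$, and $\dot\gamma=\Sigma(\gamma)a(t)$ with $|a(t)|\le1$. On each time interval of length $\eps$,
\[
\gamma(t+\eps)=\gamma(t)+\eps\Sigma(\gamma(t))\bar a+O(\eps^2),
\]
where $\bar a$ is the average control. Round the points $\gamma(i\eps)$, $0\le i\le\lfloor t_*/\eps\rfloor$, to $\cN$, and round the average controls to the net. For large $C_1$ this gives an admissible path. Hence $j\eps\le t_*\le C$.

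\step{Lower bound}
Let $p_0,\dots,p_j$ be an optimal path, with controls $a_0,\dots,a_{j-1}$. Starting from $x_u$, solve $\dot\gamma=\Sigma(\gamma)a_i$ on the successive intervals $[i\eps,(i+1)\eps]$. The errors $e_i=|\gamma(i\eps)-p_i|$ satisfy
\[
e_0\le C\eps,\qquad e_{i+1}\le(1+C\eps)e_i+C\eps^2 .
\]
Since $j\eps\le C$, we get $e_j\le C\eps$. So $y=\gamma(j\eps)$ is within $C\eps$ of $x_v$, and $R\,\rd_A(x_u,y)\le j\eps$. The identification of $M$ with $M_0$ is uniformly bi-Lipschitz. This proves \eqref{eq:sandwich} for $u,v\in V_4\cup V_5$.

\step{All pairs}
Run the procedure ten times, once for each choice of two blocks to serve as $V_4$ and $V_5$. Every pair of vertices is covered by some run. By a union bound, the conclusions above hold simultaneously for every run and every template accepted in that run.

Some template satisfies $\operatorname{dis}(\theta,\theta_0)<\rho_0/4$, and all runs accept it. Use the first template accepted by all runs. By \eqref{eq:R}, the dilation $R$ is then the same for all pairs. If the link is known, we can compute $R$ and divide by it. Finally, (G1) gives $\rd(y,X_v)\le C\eps^{1/\kappa}$ in \eqref{eq:sandwich}, which proves the bound on the maximal error.
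\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:two}]
The first claim follows from \eqref{eq:sandwich} and (G3). It bounds the error of a pair by $C'\eps/\rd(X_u,X_v)$. For a bounded density, (G3) shows that some pair is closer than $t$ with probability at most $C'n^2t^Q$, where $Q=2D-k$. Take $t=(n^2\log n)^{-1/Q}$.
\end{proof}

\appendix

\section{Lower bound}

In this appendix the structure is fixed and has step exactly $\kappa\ge2$. Constants may depend on the structure, the link and $q$, but not on $h$, $n$ or $s$. For small $h$, take $x,x'$ from (G1), so that
\[
|x-x'|\le h,\qquad ch^{1/\kappa}\le\rd(x,x')\le Ch^{1/\kappa}.
\]
Put $g(z)=\rd(x,z)-\rd(x',z)$.

\begin{lemma}[Points that barely separate $x$ from $x'$]\label{lem:blind}
Every ball $B(z_0,r)$ with $0<r\le1$ contains a point $z$ with $|g(z)|\le Cr^{1-\kappa}h$.
\end{lemma}

\begin{proof}
Let $C_0$ be the upper constant in (G1), and put $\Lambda=2C_0^\kappa r^{1-\kappa}$. Let $z_1$ minimize $\rd(x,z)+\Lambda|z-z_0|$ over $M$. Comparison with $z_0$ gives
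\[
\Lambda\big(\rd(z_0,z_1)/C_0\big)^\kappa\le\Lambda|z_1-z_0|\le\rd(z_0,z_1),
\]
so $z_1\in B(z_0,r)$. Minimality also gives
\[
\rd(x,z)\ge\rd(x,z_1)-\Lambda|z-z_1|\qquad(z\in M).
\]
Take a minimizing control from $x'$ to $z_1$, and apply it starting from $x$. By Gronwall's inequality it ends at a point $z$ with $|z-z_1|\le Ch$. Also $\rd(x,z)\le\rd(x',z_1)$. The last display therefore gives $g(z_1)\le C\Lambda h$.

Exchanging $x$ and $x'$ gives a point $z_2\in B(z_0,r)$ with $g(z_2)\ge-C\Lambda h$. Balls in a geodesic space are path connected, and $g$ is continuous. So $g$ takes a value in $[-C\Lambda h,C\Lambda h]$ on the ball.
\end{proof}

\begin{lemma}[The background measure]\label{lem:measure}
Under either hypothesis on $q$ in Theorem \ref{thm:lower}, there is a probability measure $\mu_0$ such that
\[
\mu_0(B(z,r))\ge cr^q\quad(z\in M,\ 0<r\le1),\qquad\int g^2\,d\mu_0\le Ch^2 .
\]
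\end{lemma}

\begin{proof}
Suppose that $q>Q+2\kappa-2$. For each $j\ge0$, cover $M$ by $O(2^{jQ})$ balls of radius $2^{-j}$. In each ball, put mass $2^{-jq}$ at a point given by Lemma \ref{lem:blind}. The total mass lies between $1$ and $C$, and we normalize it. A ball of radius $r$ contains an atom of level $j$ whenever $2^{1-j}\le r$, which gives the lower mass bound. Moreover,
\[
\int g^2\,d\mu_0\le Ch^2\sum_{j\ge0}2^{j(Q-q+2\kappa-2)}\le Ch^2 .
\]

Suppose instead that $\kappa=2$ and $q\ge Q$. Let $\mu_0$ be normalized volume. By (G3), $Q\ge2D-k$, and the lower mass bound holds. Also by (G3),
\[
|g(z)|\le\frac{Ch}{\rd(x,z)}\le\frac{Ch}{|x-z|}.
\]
A distribution of constant rank and step two has $D\ge3$. Hence $|x-z|^{-2}$ is integrable.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $h=\delta\eps$, where $\delta>0$ is a small constant chosen below. For large $n$ we have $h\ge n^{-1/2}$. Put $\pi=n^{1/\kappa-1}$, so that $\pi\,\rd(x,x')^2\le Ch^2$. Let $\mu$ be the mixture that draws from $\mu_0$ with probability $1-\pi-1/n$, returns $x$ with probability $\pi$, and returns $x'$ with probability $1/n$. For large $n$ it satisfies \eqref{eq:mass} with a fixed $c_0$.

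Let $S$ be the set of vertices drawn from the last two components. Consider the event that exactly one vertex is drawn from the last component, that $n\pi/2\le|S|\le2n\pi$, and that
\[
\sum_{w\notin S}g(X_w)^2\le C_2nh^2 .
\]
The first condition has probability tending to $e^{-1}$, and the second has probability tending to one. By Lemma \ref{lem:measure} and Markov's inequality, the third fails with probability at most $1/20$ if $C_2$ is large. So the event has probability at least $1/4$ for large $n$.

Condition on this event, on $S$, and on the positions outside $S$. The exceptional vertex, which sits at $x'$, is then uniform on $S$. Let $\mathbb P_u$ be the law of the observations when it is $u$. Let $\mathbb P_0$ be their law when all of $S$ sits at $x$.

In both observation models, the relative entropy between measurements at distances $t$ and $t'$ is at most $C(t-t')^2$. By convexity, masking multiplies this bound by $s$. Therefore
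\[
\mathrm{KL}(\mathbb P_u\,\|\,\mathbb P_0)\le Cs\Big(\sum_{w\notin S}g(X_w)^2+|S|\,\rd(x,x')^2\Big)\le Csnh^2=C\delta^2\log n .
\]
Since $\log|S|\ge\frac1{2\kappa}\log n$ for large $n$, we can choose $\delta$ so that this is at most $\frac14\log|S|$. By Fano's inequality, every rule misidentifies the exceptional vertex with conditional probability at least $1/2$.

Suppose that $R^{-1}\widehat d$ has maximal error less than $\rd(x,x')/4$ for some $R>0$. Then the exceptional vertex is the unique maximizer of $\sum_{w\in S\setminus\{u\}}\widehat d(u,w)$ over $u\in S$. Hence, with probability at least $1/8$, no such $R$ exists. Since $\rd(x,x')\ge c(\delta\eps)^{1/\kappa}$, the theorem follows.
\end{proof}

\end{document}
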